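# The Cost of Asynchronous Sampling in Static-Gain Leader-Following Consensus of Exponentially Unstable Agents Is Unbounded on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang bounded the sampling intervals under which a static gain achieves leader-following consensus, and pointed out that their argument needs a common clock. We show that giving up the common clock can cost an unbounded factor. The agents are stabilizable and have an eigenvalue in the open right half-plane, and one gain must serve all sampling schedules whose intervals obey the bound. We construct unweighted digraphs on which a fixed gain and a fixed bound work under synchronous aperiodic sampling. If a single follower may take extra samples, the best bound over all gains tends to zero along these graphs. The proof combines a necessary condition in terms of the largest in-degree with a construction of unweighted digraphs having unbounded in-degree and Laplacian spectral radius at most six. When the agent's system matrix has positive trace, we also determine the best asynchronous bound, capped at one, on every leader-rooted digraph, up to constants depending only on the agent.

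## I. Introduction

In leader-following consensus, a group of agents must track a leader using only relative information from their neighbors. In a digital implementation this information is sampled, and the designer needs to know how long the sampling intervals may be.

With a common clock, the modal decomposition of [3] reduces this question to the eigenvalues of a graph matrix. Necessary and sufficient spectral conditions for a class of discrete-time agents were obtained in [4]. Without a common clock, sufficient conditions were given for single integrators in [5] and for more general networks in [6]. The survey [7] called for the effect of asynchrony to be quantified. Reference [2] stated an explicit bound for general linear agents under asynchronous sampling. Its update [1] restricted the result to synchronous sampling and extended it to aperiodic sequences. This leaves open how much is really lost without a common clock.

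That a particular iteration may converge synchronously and diverge asynchronously is classical [8]. Here, however, the designer may retune the gain, the graph weights are nonnegative, and every measurement is current when taken. We know of no earlier unbounded separation in this setting.

In this paper, we prove such a separation for every stabilizable agent with an eigenvalue in the open right half-plane. As in [1], the graphs have unit weights, and one static gain must work for all admissible schedules. Let $n$ be the agent's order, $\Delta$ the largest in-degree, and $\lambda$ the smallest real part of an eigenvalue of the grounded Laplacian.

First, on every leader-rooted digraph, the best asynchronous bound is at least $c\lambda/\Delta$. Capped at one, it is at most $C(\lambda/\Delta)^{1/n}$, and at most $C\lambda/\Delta$ if the agent's system matrix has positive trace. These upper bounds need only one unsynchronized follower.

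Second, we construct digraphs with unbounded $\Delta$ whose grounded Laplacian spectra stay in a fixed compact subset of the open right half-plane. On them the synchronous bound stays above a positive constant, while the asynchronous bound tends to zero. Hence no positive asynchronous bound can be guaranteed from knowing only that the spectrum lies in this set.

Third, since these graphs are very large, we give a polynomial-size example for a particular agent of each order $n\ge2$.

The graph construction has several relatives. Digraph spectra can hide poor expansion [9]. Nonnegative matrices with spectrum near one and a small diagonal entry are a finite form of the Huijsmans–de Pagter problem [10], which is the subject of [11]. We claim no novelty for such matrices with real weights; our construction needs unit weights and an absolute spectral bound. It borrows the idea of changing a spectrum by adjoining nodes from [12], polynomial matrices and integer product expansions from [13], and corrections along the consensus direction from [14].

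**Notation:** $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $\rho(\cdot)$ is the spectral radius. The letters $c,C$ denote positive constants that depend only on the agent and may change from line to line.

## II. Preliminaries and Problem Formulation

The leader and the followers are
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The graph is static and has no loops. Put $a_{ij}=1$ if follower $i$ *hears* node $j\in\{0,\dots,N\}$, and $a_{ij}=0$ otherwise. The grounded Laplacian $H\in\mathbb Z^{N\times N}$ has entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$. Let $\Delta=\max_iH_{ii}$.

Follower $i$ samples at times $0=t^i_0<t^i_1<\cdots$ and applies
$$u_i(t)=K\sum_{j=0}^Na_{ij}\big(x_j(t^i_k)-x_i(t^i_k)\big),\qquad t\in[t^i_k,t^i_{k+1}).$$
Consensus means that $\bar x_i=x_i-x_0\to0$ for all $i$ and all initial states.

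A schedule has *bound* $\bar T$ if all its intervals lie in $[\underline T,\bar T]$ for some $\underline T>0$. It is *synchronous* if all followers use the same instants. It is *almost synchronous* if it arises from a synchronous schedule by giving at most one follower additional instants.

For a class of schedules, the *margin* is the supremum of those $\bar T$ for which some $K$ achieves consensus under every schedule of the class with bound $\bar T$. The gain may depend on the graph and on $\bar T$. The synchronous, almost synchronous and unrestricted classes have margins
$$T_{\rm syn}\ge T_{\rm one}\ge T_{\rm asy}.$$
The static-network theorem of [1] is a lower bound on $T_{\rm syn}$.

**Problem 2.1.** For a fixed agent, determine how small $T_{\rm one}$ and $T_{\rm asy}$ can be relative to $T_{\rm syn}$.

**Assumption 2.1.** $(A,B)$ is stabilizable, and $A$ has an eigenvalue with positive real part.

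**Assumption 2.2.** The graph is leader-rooted: there is a directed path from the leader to each follower.

**Remark 2.1.** Under Assumption 2.2, $H$ is a nonsingular M-matrix. The smallest real part $\lambda$ of its eigenvalues is itself an eigenvalue, and $0<\lambda\le\Delta$. Under Assumption 2.1, there is $P>0$ with
$$PA+A^TP-PBB^TP+I=0.\tag{1}$$

Let $\Psi(t)=\int_0^te^{A\tau}d\tau$. A synchronous interval of length $t$ multiplies the stacked error $\bar x$ by
$$\Phi(t)=I\otimes e^{At}-H\otimes\Psi(t)BK.$$
Triangularizing $H$ makes $\Phi(t)$ block triangular. Its diagonal blocks are $\Phi_\nu(t)=I+\Psi(t)Z_\nu$, where $Z_\nu=A-\nu BK$ and $\nu$ runs over the eigenvalues of $H$. Since $\Phi_\nu(t)=I+tZ_\nu+O(t^2)$, for any $P_\nu>0$ we have
$$Z_\nu^*P_\nu+P_\nu Z_\nu\le-I\quad\Longrightarrow\quad\Phi_\nu(t)^*P_\nu\Phi_\nu(t)\le P_\nu-\tfrac t2I,\quad 0\le t\le T_0.\tag{2}$$
Here $T_0>0$ depends only on upper bounds for the norms of $A$, $Z_\nu$ and $P_\nu$. If (2) applies to every $\nu$, then each synchronous schedule with bound $T_0$ gives a cascade of exponentially stable systems with bounded couplings. Consensus follows.

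For a finite set $\Sigma$ of $d\times d$ matrices and an induced norm, let $\|\Sigma^k\|$ be the largest norm of a product of $k$ members. The joint spectral radius is
$$\hat\rho(\Sigma)=\lim_k\|\Sigma^k\|^{1/k}=\inf_k\|\Sigma^k\|^{1/k}.$$
We use three known facts.

- **(J1)** $\hat\rho(\Sigma)$ is the infimum of $\|\Sigma\|$ over all induced norms [15].
- **(J2)** If $M_k\cdots M_1\to0$ for every sequence in $\Sigma$, then $\hat\rho(\Sigma)<1$ [16].
- **(J3)** There is $C_d$, depending only on $d$, such that $\|\Sigma^d\|\le C_d\,\hat\rho(\Sigma)\|\Sigma\|^{d-1}$ for every induced norm [17, Theorem A].

## III. Two Technical Lemmas

One extra sample changes the transition matrix by a matrix of rank at most $m$. We use this to restrict the gain, with constants independent of $N$. Fix $h>0$ and a follower $f$, and put
$$F=e^{Ah},\qquad G=\Psi(h)B,\qquad M_j=KF^jG,$$
$$U_q=e_f\otimes F^qG,\qquad Y_p=(e_f^TH\otimes K)\big(\Phi((p+1)h)-\Phi(ph)\big).$$

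**Lemma 3.1.** Suppose $K$ achieves consensus under every almost synchronous schedule with bound $2nh$. Then, in some induced norm,
$$\|\Phi(h)\|\le1,\qquad \|U_qY_p\|\le8\quad(0\le p,q<n).$$

*Proof:* Let all followers sample at times $0$ and $(p+q)h$, and let $f$ also sample at time $ph$. On the last $qh$ time units, the extra sample changes $u_f$ by $-(e_f^TH\otimes K)(\Phi(ph)-I)\bar x(0)$. The other inputs do not change. The transition matrix is therefore $\Phi((p+q)h)-\Theta_{pq}$, where
$$\Theta_{pq}=(e_f\otimes\Psi(qh)B)(e_f^TH\otimes K)(\Phi(ph)-I).$$

Let $\Sigma$ consist of these transition matrices for $1\le p,q\le n$, together with $\Phi(jh)$ for $1\le j\le2n$. Every sequence in $\Sigma$ describes an admissible schedule. By (J2) and (J1), there is a norm with $\|\Sigma\|\le1$.

Thus $\|\Theta_{pq}\|\le2$. This also holds when $pq=0$, since then $\Theta_{pq}=0$. Finally, $\Psi((q+1)h)-\Psi(qh)=F^q\Psi(h)$ gives
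$$U_qY_p=\Theta_{p+1,q+1}-\Theta_{p+1,q}-\Theta_{p,q+1}+\Theta_{pq}.\qquad\square$$

**Lemma 3.2.** Under Assumption 2.2 and the hypothesis of Lemma 3.1, with $h\le1$,
$$\hat\rho(\{M_0,\dots,M_{n-1}\})\le C/\Delta.$$

*Proof:* Choose $f$ with $H_{ff}=\Delta$, and define $\delta>0$ by
$$\delta^2=(H^2)_{ff}=\Delta^2+\sum_{j=1}^Na_{fj}a_{jf}\ge\Delta^2.$$
Put $\Gamma_j=\delta M_j$ and $D_{pq}=-Y_pU_q$ for $0\le p,q<n$. Since
$$\Phi((p+1)h)-\Phi(ph)=I\otimes F^p(F-I)-H\otimes F^pGK,$$
we have
$$D_{pq}=\Gamma_p\Gamma_q-\Lambda_{pq},\qquad \Lambda_{pq}=\Delta KF^{p+q}(F-I)G.$$

The characteristic polynomial of $F$ has bounded coefficients for $h\le1$. By the Cayley–Hamilton theorem and $\Delta\le\delta$, each $\Lambda_{pq}$ is a linear combination of $\Gamma_0,\dots,\Gamma_{n-1}$ whose coefficients have absolute sum at most some $b=b(A)$.

Apart from its two end factors, a product of the $D_{pq}$ regroups into factors $U_qY_{p'}$. Hence Lemma 3.1 gives $\hat\rho(\{D_{pq}\})\le8$.

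Let $R=\hat\rho(\{\Gamma_0,\dots,\Gamma_{n-1}\})$. It suffices to bound $R$, and we may assume $R\ge1$. By (J1), choose a norm on $\mathbb C^m$ with $\|\Gamma_j\|\le2R$. Then
$$\|\Lambda_{pq}\|\le2bR,\qquad \|D_{pq}\|\le(4+2b)R^2.$$
Some product of $2m$ matrices $\Gamma_j$ has norm at least $R^{2m}$. Replacing each consecutive pair $\Gamma_p\Gamma_q$ by $D_{pq}$ changes this product by at most $(4+2b)^mR^{2m-1}$ in norm. Applying (J3) to $\{D_{pq}\}$ gives
$$R^{2m}\le(4+2b)^mR^{2m-1}+8C_m(4+2b)^{m-1}R^{2m-2}.$$
Thus $R\le(1+8C_m)(4+2b)^m$. $\square$

## IV. General Network Case

In this section, we bound the asynchronous margins on an arbitrary leader-rooted graph.

**Theorem 4.1.** Under Assumption 2.1, there are $c,C>0$, depending only on $(A,B)$, such that every graph satisfying Assumption 2.2 has
$$T_{\rm asy}\ge c\,\frac\lambda\Delta,\qquad \min\{T_{\rm one},1\}\le C\Big(\frac\lambda\Delta\Big)^{1/n}.$$
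If also $\operatorname{tr}A>0$, then $\min\{T_{\rm one},1\}\le C\lambda/\Delta$.

*Proof:* First, we prove the upper bounds. The traces of the first $n$ powers of a matrix determine its characteristic polynomial continuously. So there is $\eta>0$ such that every Hurwitz matrix $Z$ of order $n$ satisfies
$$|\operatorname{tr}Z^l-\operatorname{tr}A^l|\ge2\eta\quad\text{for some }l\in\{1,\dots,n\}.\tag{3}$$
If $\operatorname{tr}A>0$, we can take $2\eta=\operatorname{tr}A$ and $l=1$.

Put $A_h=(F-I)/h$. Choose $h_0\le1/(2n)$, depending only on $A$, such that $|\operatorname{tr}A_h^l-\operatorname{tr}A^l|\le\eta$ for all $h\le h_0$ and $l\le n$.

Let $0<\bar T<\min\{T_{\rm one},1\}$, let $K$ be a gain that works for this bound, and set $h=h_0\bar T$. Periodic synchronous sampling with period $h$ is admissible, so $\rho(F-\lambda GK)<1$. Therefore
$$Z=(F-I-\lambda GK)/h$$
is Hurwitz. By Lemma 3.2 and (J1), in some norm on $\mathbb C^m$,
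$$\|K(F-I)^jG\|\le C/\Delta,\qquad 0\le j<n.$$

Expand $\operatorname{tr}Z^l$ for $l\le n$. By cyclicity of the trace, each term other than $\operatorname{tr}A_h^l$ has the form
$$h^{-l}(-\lambda)^r\operatorname{tr}\prod_{i=1}^rK(F-I)^{j_i}G,\qquad r\ge1,\quad j_i<n.$$
Since $\lambda\le\Delta$, it follows that $|\operatorname{tr}Z^l-\operatorname{tr}A_h^l|\le C\lambda/(\Delta h^l)$. For the index $l$ in (3), we obtain $\eta h^l\le C\lambda/\Delta$. As $h\le1$, both upper bounds follow.

Second, we prove the lower bound using a weighted maximum norm, the standard tool for asynchronous iterations [8]. By setting redundant inputs to zero, we may assume that $B$ has full column rank. With $P$ from (1), put
$$K_0=(B^TPB)^{-1}B^TP,\qquad y_i=K_0\bar x_i,\qquad z_i=\bar x_i-By_i.$$
Then $B^TPz_i=0$ and
$$\dot y_i=K_0A\bar x_i+u_i,\qquad \frac d{dt}z_i^TPz_i=-\|z_i\|^2+2z_i^TPABy_i,$$
where the norms are now Euclidean. Let $\mu=1/(4\|P\|)$ and $|z|=\theta(z^TPz)^{1/2}$. For a small enough $\theta>0$, depending only on the agent, the second equation yields
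$$|z_i(t)|\le e^{-2\mu t}|z_i(0)|+\mu\int_0^te^{-2\mu(t-\tau)}\|y_i(\tau)\|\,d\tau.\tag{4}$$
Choose $\beta>0$, again depending only on the agent, with $\|K_0A\bar x_i\|\le\beta\max\{\|y_i\|,|z_i|\}$. Set
$$\alpha=2(\beta+\mu)/\lambda,\qquad K=\alpha K_0,\qquad \bar T=1/(\alpha\Delta).$$

The matrix $H-\frac\lambda2I$ is a nonsingular M-matrix. Hence $v=(H-\frac\lambda2I)^{-1}\mathbf 1$ is positive and satisfies $Hv\ge\frac\lambda2v$. Scale $v$ so that
$$\max\{\|y_i(t)\|,|z_i(t)|\}<v_ie^{-\mu t},\qquad i=1,\dots,N,\tag{5}$$
holds at $t=0$.

Suppose that, under some schedule with bound $\bar T$, inequality (5) first fails at time $t>0$, for follower $i$. By (4), $|z_i(t)|<v_ie^{-\mu t}$. Let $t'$ be the last sampling instant of $i$ strictly before $t$, and let $\tau=t-t'$. Then
$$y_i(t)=\sum_j(I-\alpha\tau H)_{ij}\,y_j(t')+\int_{t'}^tK_0A\bar x_i(\sigma)\,d\sigma.$$
Since $\tau\le\bar T$, the matrix $I-\alpha\tau H$ is entrywise nonnegative. Thus
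$$\|y_i(t)\|\le v_ie^{-\mu t'}\big(1-\tfrac12\alpha\lambda\tau+\beta\tau\big)=v_ie^{-\mu t'}(1-\mu\tau)<v_ie^{-\mu t},$$
a contradiction. So (5) holds for all $t$, and $T_{\rm asy}\ge\bar T$. $\square$

**Remark 4.1.** Under Assumption 2.1, the synchronous bound of [1] is at most $\lambda/(\Delta\|A\|)$. Indeed, in the notation of [1], that bound is at most $d_m\mu_2/(\alpha_2\|A\|)$. Testing $DH+H^TD$ on an eigenvector of $H$ for $\lambda$ gives $\alpha_1\ge\mu_1/(2\lambda)$. Testing the Riccati equation on an unstable eigenvector of $A$ gives $\mu_1\|PBB^TP\|\ge\mu_2$. Hence $\alpha_2\ge d_m\mu_2\Delta/\lambda$. Theorem 4.1 therefore recovers that bound without a common clock, up to a constant and with a different gain.

## V. Bounded Spectrum Case

Theorem 4.1 ties the asynchronous margin to the largest in-degree, whereas the synchronous margin depends only on the spectrum. We now separate these two quantities. Let
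$$\Omega=\Big\{1,\ \tfrac{3-\sqrt5}2,\ \tfrac{3+\sqrt5}2\Big\}\cup\{z\in\mathbb C:|z-5|\le1\}.$$

**Lemma 5.1.** For every integer $r\ge0$, there is an unweighted digraph $\mathcal G_r$ satisfying Assumption 2.2 such that $\Delta\ge2r+1$ and all eigenvalues of $H$ lie in $\Omega$.

*Proof:* We prove a stronger property by induction:

> $(*)$ For some $S\in GL_N(\mathbb Z)$, every leading principal submatrix of $S^{-1}HS$ has its spectrum in $\Omega$.

For $r=0$, take one follower that hears the leader, so $H=[1]$. Given a graph with $(*)$, we will raise each in-degree by two and attach trees that return the spectrum to $\Omega$.

*Step 1: An integer approximation.* Put $X=3I-S^{-1}HS$. Each leading $k\times k$ submatrix $X_k$ has $\rho(X_k)\le3$. So the integer polynomials $p_k(w)=\det(I-wX_k)$, with $p_0=1$, have constant term one and no zeros in $|w|<1/3$.

Gaussian elimination gives
$$I-wX=Q_1(w)Q_2(w)Q_3(w),$$
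where $Q_1$ is unit lower triangular, $Q_3$ is unit upper triangular, and $Q_2=\operatorname{diag}(p_k/p_{k-1})$. Every entry of these factors is an integer polynomial divided by some $p_k$. It is therefore a power series with integer coefficients that converges for $|w|<1/3$.

Matching coefficients successively gives a formal expansion
$$p_k/p_{k-1}=\prod_{j\ge1}(1-w^j)^{\gamma_j},\qquad \gamma_j\in\mathbb Z.$$
Logarithmic differentiation shows that
$$\sum_{i\mid j}i\gamma_i=\operatorname{tr}X_k^j-\operatorname{tr}X_{k-1}^j.$$
By Möbius inversion, $|\gamma_j|\le2N3^j$. The product therefore converges uniformly on $|w|\le1/4$.

Truncate the product, and replace each factor $(1-w^j)^{-1}$ by a long partial sum $1+w^j+\dots+w^{bj}$. This approximates $p_k/p_{k-1}$ arbitrarily well on that disc by an integer polynomial whose zeros are all roots of unity. Also truncate the series in $Q_1$ and $Q_3$.

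The product of the three approximations is an integer polynomial matrix $Q(w)$. Its leading principal minors $q_k(w)$ are products of the new diagonal entries, so they vanish only at roots of unity. Take the approximations so close that every entry of
$$E(w)=S\big(I-wX-Q(w)\big)S^{-1}$$
has modulus at most $1/(32N)$ on $|w|\le1/4$.

By Cauchy's estimate, the coefficient of $w^{l+1}$ in $E$ has entries of modulus at most $4^{l-1}/(2N)$. These entries are integers, so the constant and linear terms vanish. Hence, for some $\ell\ge2$,
$$E(w)=w\sum_{l=1}^{\ell-1}E_lw^l,\qquad b_l:=\max_{i,j}|(E_l)_{ij}|\le\frac{4^{l-1}}{2N}.\tag{6}$$

*Step 2: The new graph.* Add a new leader. All old nodes $0,1,\dots,N$, including the old leader, become followers, keep their old edges, and hear the new leader.

For each old node $i$, add a complete 4-ary tree with levels $1,\dots,\ell$, so that level $l$ has $4^{l-1}$ nodes. Node $i$ hears the top of its tree. Each tree node hears its children, if it has any, and exactly one old node, chosen as follows.

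For $1\le j\le N$ and $1\le l<\ell$, put
$$n_{0jl}=b_l,\qquad n_{ijl}=b_l+(E_l)_{ij}\quad(1\le i\le N).$$
In level $l$ of tree $i$, let exactly $n_{ijl}$ nodes hear old node $j$. This is possible because (6) gives $n_{ijl}\ge0$ and $\sum_{j=1}^Nn_{ijl}\le4^{l-1}$. All remaining tree nodes, including the leaves, hear old node $0$.

The new graph has unit weights and satisfies Assumption 2.2. Every old in-degree has increased by two.

*Step 3: Verification of $(*)$.* List the tree nodes first, in order of level. The new grounded Laplacian is
$$H'=\begin{pmatrix}H_t&-R_1\\-R_2&\mathcal L+2I\end{pmatrix},\qquad \mathcal L=\begin{pmatrix}0&0\\-H\mathbf 1&H\end{pmatrix}.$$
Here $H_t$ is triangular, with diagonal entry $1$ at leaves and $5$ at other tree nodes. Each of $H_t$, $R_1$ and $R_2$ has all row sums equal to one.

For $s\notin\{-1,-5\}$, put $w=1/(s+5)$. The Schur complement of $sI+H_t$ in $sI+H'$ is
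$$M(s)=(s+2)I+\mathcal L-\Xi(s),\qquad \Xi(s)=R_2(sI+H_t)^{-1}R_1.$$
A tree node in level $l<\ell$ has a unique path to the top of its tree, and this path contributes $w^l$. Together with the row sums, this gives
$$\Xi_{ij}=\sum_{l<\ell}n_{ijl}w^l\quad(j\ge1),\qquad \Xi\mathbf 1=\frac1{s+1}\mathbf 1.$$
Consequently,
$$M(s)\mathbf 1=\frac{s^2+3s+1}{s+1}\mathbf 1,$$
$$[M_{ij}-M_{0j}]_{i,j=1}^N=(s+2)I+H-\sum_lE_lw^l=w^{-1}SQ(w)S^{-1}.$$
With $V=\begin{pmatrix}1&0\\ \mathbf 1&S\end{pmatrix}\in GL_{N+1}(\mathbb Z)$, these identities say that
$$V^{-1}M(s)V=\begin{pmatrix}\dfrac{s^2+3s+1}{s+1}&*\\[2mm]0&w^{-1}Q(w)\end{pmatrix}.$$

Let $S'=\operatorname{diag}(I,V)$. Each leading principal minor of $sI+S'^{-1}H'S'$ is either a product of factors $s+1$ and $s+5$, or equals
$$\det(sI+H_t)\,\frac{s^2+3s+1}{s+1}\,w^{-k}q_k(w),\qquad 0\le k\le N,$$
where $q_0=1$. Apart from $s=-1$ and $s=-5$, it can vanish only if $s^2+3s+1=0$ or $|s+5|=1$. In every case $-s\in\Omega$, so $H'$ has property $(*)$. $\square$

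We can now answer Problem 2.1.

**Theorem 5.1.** Under Assumption 2.1, there are $T_0,C>0$, depending only on $(A,B)$, such that the following hold on every graph $\mathcal G_r$, $r\ge1$.

1. The gain $K=2B^TP$ achieves consensus under every synchronous schedule with bound $T_0$.
2. $\min\{T_{\rm one},1\}\le Cr^{-1/n}$.

In particular, for any $\bar T>0$ and all sufficiently large $r$, every gain fails on $\mathcal G_r$ under some almost synchronous schedule with bound $\bar T$.

*Proof:* Every $\nu\in\Omega$ satisfies $\operatorname{Re}\nu>1/4$ and $|\nu|\le6$. By (1),
$$Z_\nu^*P+PZ_\nu=-I-(4\operatorname{Re}\nu-1)PBB^TP\le-I.$$
Thus (2) applies with one $T_0$ for all of $\Omega$, which proves the first claim. The second follows from Theorem 4.1, since $\lambda\le6$ and $\Delta\ge2r+1$. $\square$

**Remark 5.1.** When $\operatorname{tr}A>0$, such a separation requires large directed graphs. Suppose synchronous sampling with a small period $h$ achieves consensus. The eigenvalue of $H$ of largest modulus gives $|\operatorname{tr}GK|\le C/\rho(H)$. The eigenvalue $\lambda$ gives $\operatorname{tr}(F-I)<\lambda\operatorname{tr}GK$. Hence
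$$\min\{T_{\rm syn},1\}\le C\frac{\lambda}{\rho(H)}\le C\frac{\Delta}{\rho(H)}\,T_{\rm asy}.$$
For symmetric $H$, we have $\Delta/\rho(H)\le1$. In general $\Delta/\rho(H)\le\sqrt N$, because $\Delta^2\le\operatorname{tr}H^2\le N\rho(H)^2$.

## VI. An Example

We have not estimated the size of $\mathcal G_r$. In this section, we give explicit graphs of polynomial size on which, for particular agents, the ratio of the margins is still unbounded.

Fix $n\ge2$, let $J$ be the upper shift matrix, and take
$$A=-I+J+2e_ne_1^T,\qquad B=e_n.$$
The characteristic polynomial is $(s+1)^n-2$, whose rightmost root is $a=2^{1/n}-1>0$.

For an integer $d\ge6$, let $L=1+\lceil5d\ln d\rceil$. The followers consist of layers $V_0,\dots,V_L$ of $d$ nodes each, a hub, and one further node $f'$. The edges are as follows.

- Every follower hears the leader, and every follower other than the hub hears the hub.
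- The members of $V_0$ hear each other, and $f'$ hears all of $V_0$.
- For $l\ge1$, each member of $V_l$ hears all of $V_{l-1}$.
- The hub hears all of $V_L$.

Thus $N=(L+1)d+2=O(d^2\log d)$.

**Proposition 6.1.** For this agent and all sufficiently large $d$,
$$T_{\rm syn}\ge c\,d^{-1/n},\qquad \frac cd\le T_{\rm asy}\le T_{\rm one}\le\frac{8n}{ad}.$$

*Proof:* Write $H=\kappa I-W$ with $\kappa=d+2$. Then $W$ is the adjacency matrix of the followers, with loops added at the hub and on $V_0$.

At each step, a walk in $W$ chooses either the hub or one of the $d$ positions in a prescribed layer. After $L+1$ steps, its endpoint depends on these choices but not on its start. So $W^{L+1}$ has rank one. Since $W\mathbf 1=(d+1)\mathbf 1$, the only eigenvalues of $H$ are $1$ and $\kappa$.

First, consider synchronous sampling. Put $\omega=(2\kappa)^{1/n}$, and take the gain with entries
$$K_{j+1}=\kappa^{-1}\binom nj\omega^{n-j},\qquad 0\le j<n.$$
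As $d\to\infty$, $A-BK$ tends to the Hurwitz matrix $J-I$. For the mode $\nu=\kappa$, divide state coordinate $j$ by $\omega^{j-1}$ and use the time variable $\omega t$. In these variables, $A$ tends to $J$, and $A-\kappa BK$ tends to the companion matrix of $(s+1)^n$. Applying (2) with fixed Lyapunov matrices for the two limits gives $T_{\rm syn}\ge c/\omega$.

Second, consider asynchronous sampling. The lower bound follows from Theorem 4.1. For the upper bound, suppose some $K$ satisfies the hypothesis of Lemma 3.1 with $h=4/(ad)$.

For any follower $f$, the scalar $Y_0\Phi(h)^tU_0$ is the only possibly nonzero eigenvalue of $U_0Y_0\Phi(h)^t$. Its modulus is therefore at most $8$. With $g(z)=K(zI-F)^{-1}G$, the generating function of these scalars is
$$\phi_f(z)=Y_0(zI-\Phi(h))^{-1}U_0=(z-1)\big(1-[(I+gH)^{-1}]_{ff}\big)-H_{ff}KG.$$

Now take $f\in V_1$. A walk returning to $f$ must end by visiting the hub, then $V_L,\dots,V_2$, and then $f$. Hence
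$$(W^t)_{ff}=\begin{cases}0,&1\le t\le L,\\ d^{L-1}(d+1)^{t-L-1},&t>L.\end{cases}$$
No walk returns to $f'$, and $H_{ff}=H_{f'f'}$. Put $\psi=g/(1+\kappa g)$, so that $I+gH=(1+\kappa g)(I-\psi W)$. Summing the Neumann series for large $z$ gives the identity of rational functions
$$\chi(z):=\phi_{f'}(z)-\phi_f(z)=(z-1)\frac{d^{L-1}\psi^{L+1}}{1+g}.$$
The Laurent coefficients of $\chi$ have modulus at most $16$, and $\chi(z)=O(z^{-L})$ at infinity. Thus
$$|\chi(z)|\le\frac{16z^{1-L}}{z-1},\qquad z>1.\tag{7}$$

We have $1+g=\det(zI-F+GK)/\det(zI-F)$. The numerator is positive on $[1,\infty)$, because the mode $\nu=1$ is stable. The denominator vanishes at $e^{ah}=\rho(F)$ and is positive beyond it. Since $g(\infty)=0$, there is $z_1>e^{ah}$ with $g(z_1)=1$.

At this point $\psi=1/(d+3)$, and (7) yields
$$(ah)^2e^{ah(L-1)}\le(z_1-1)^2z_1^{L-1}\le32(d+3)^2e^{3(L-1)/d}.$$
With $ah=4/d$, this implies $d^5\le e^{(L-1)/d}\le2d^2(d+3)^2$, which is false for $d\ge6$. Therefore $T_{\rm one}\le2nh=8n/(ad)$. $\square$

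## VII. Conclusion

For stabilizable, exponentially unstable agents, the static-network bound of [1] survives the loss of the common clock up to a constant, but the best synchronous bound does not. On suitable unweighted digraphs, one follower taking extra samples lowers the margin by an unbounded factor, even after the gain is redesigned. When $\operatorname{tr}A>0$, the asynchronous margin, capped at one, has order $\lambda/\Delta$ on every leader-rooted digraph.

These results concern asymptotic convergence with one static gain for all admissible schedules. They give no uniform bound on synchronous transients and do not cover gains tailored to a known schedule. The order of the asynchronous margin on a general graph when $\operatorname{tr}A\le0$, and the largest possible separation as a function of $N$, remain open.
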